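\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,hscale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Optimal centroidal Voronoi cells have at most 230 faces]{Optimal Centroidal Voronoi Cells in 3D Have at Most 230 Faces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choksi and Lu showed that the cells of an optimal centroidal Voronoi tessellation of the cube have a bounded number of faces, with a bound of about $3\times10^{20}$. We lower this bound to $230$, for every cell and every number of generators, and to $148$ away from a thin boundary layer. We also improve their bounds on diameters and volumes, and determine the order of the remainder in Zador's formula for the cube. The main tool is an isoperimetric inequality for the cost of removing a generator. In every dimension, it shows that the interior cells eventually have between $1/4$ and $2\pi$ times the mean volume.
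\end{abstract}

\maketitle

\textbf{Classification.} 52C35, 52C45, 52A40, 49Q20, 94A29.

\section{Introduction}

Optimal quantization asks for the best approximation of a uniform distribution by finitely many points (cf. \cite{DFG,GL}). Let $\Omega\subseteq\R^d$ be a convex body; our main case is the cube $Q=[0,1]^3$. A finite set of \emph{generators} $Y\subseteq\Omega$ divides $\Omega$ into the Voronoi cells
\[
V_y=\{x\in\Omega:\ |x-y|=\dist(x,Y)\},\qquad y\in Y,
\]
and has energy
\begin{equation}\label{energy}
E(Y)=\int_\Omega\dist^2(x,Y)\,dx=\sum_{y\in Y}\int_{V_y}|x-y|^2\,dx .
\end{equation}
We write $Y_n$ for any minimizer with $n$ points. Each point of $Y_n$ is the centroid of its cell, and the cells form an \emph{optimal centroidal Voronoi tessellation} (CVT). Their expected shape is described by the following conjecture \cite{Ge}.

\begin{conj}[Gersho]
As $n\to\infty$, the cells of $Y_n$ are asymptotically congruent to a rescaled copy of one space-tiling polytope. For $d=3$ this is the truncated octahedron, the cell of the body centered cubic (BCC) lattice.
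\end{conj}

The planar case is settled by work of Fejes T\'oth and Gruber (cf. \cite{Gr1,Gr2}). In 3D, Barnes and Sloane \cite{BS} showed that BCC is the best lattice, and Luo \cite{Luo} has extended this to all exponents $p\ge1$. Local optimality of BCC under periodic perturbations was recently obtained by Luo and Xie \cite{LX} and, in a continuum limit, by Ayd{\i}n and Iacobelli \cite{AI}. These results do not constrain a minimizer that is far from a lattice. For arbitrary minimizers, the best explicit information we know of is due to Choksi and Lu \cite{CL}. They bounded the diameter, the volume and the number of faces of each cell, and asked for methods that would lower the last bound.

This paper gives such a method. It brings the bound on the number of faces from about $3\times10^{20}$ to $230$ (cf. Theorem \ref{main}); the truncated octahedron has $14$. All computations can be checked by hand.

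\section{Optimal CVT: previous results and the statement of the main theorem}

\subsection{The Exchange Argument}
Write $B(x,s)$ for the closed ball, $\omega_d=|B(0,1)|$, $\omega=\omega_3$, and
\[
m(x,s)=|B(x,s)\cap\Omega|,\qquad \rho(V)=(|V|/\omega_d)^{1/d},\qquad r_n=(\omega_dn)^{-1/d}.
\]
Let $Y=Y_n$ with $n\ge2$, and put $f(x)=\dist^2(x,Y)$. The cost of removing $y\in Y$ and the gain from inserting $z\in\R^d$ are
\[
L(y)=E(Y\setminus\{y\})-E(Y),\qquad G(z)=\int_\Omega\big(f(x)-|x-z|^2\big)_+dx .
\]
Removing $y$ can only increase the gain from inserting $z$. Competitors may have points outside $\Omega$, since projecting them onto $\Omega$ does not raise the energy. Minimality therefore gives
\begin{equation}\label{exchange}
G(z)\le\lambda:=\min_{y\in Y}L(y)\qquad\text{for all }z\in\R^d .
\end{equation}
This comparison is classical. Versions of it underlie Gruber's proof that minimizers are Delone sets \cite{Gr2}, the micro--macro inequalities of Graf, Luschgy and Pag\`es \cite{GLP}, and the estimates of \cite{CL}.

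\subsection{Previous Results in Three Dimensions}

\begin{thm}[Zador \cite{Za}; cf. \cite{GL}]\label{zador}
For $\Omega=Q$, the limit $\tau=\lim_{n\to\infty}n^{2/3}E(Y_n)$ exists and is positive.
\end{thm}

The classical comparisons with the ball and with BCC give
\[
0.2309<\tfrac35\omega^{-2/3}\le\tau\le\tfrac{19}{64}2^{-1/3}<0.2357 .
\]
We do not improve these numerical bounds on $\tau$.

\begin{thm}[Choksi and Lu \cite{CL}]
There are explicit constants such that, for $\Omega=Q$, each cell $V$ of $Y_n$ satisfies
\[
\diam V\ge\Gamma_3n^{-1/3},\qquad |V|\ge\omega\Gamma_5^3n^{-1},\qquad \diam V\le\Gamma_4(n-2)^{-1/3},
\]
and has at most $N_*$ faces. Moreover $n^{2/3}E(Y_n)\ge\tau$.
\end{thm}

The values reported in the arXiv version of \cite{CL} give $\Gamma_3\approx0.318$, $\omega\Gamma_5^3\approx4\times10^{-10}$, $\Gamma_4\approx333$ and $N_*\approx2.94\times10^{20}$.

\subsection{The Statement of the New Results}

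\begin{thm}\label{main}
Let $n\ge1$ and let $Y_n$ minimize \eqref{energy} in $Q=[0,1]^3$.

(i) For every $y\in Y_n$, with cell $V$,
\begin{align}
&\diam V\ge0.62\,n^{-1/3},\label{diamlow}\\
&|V|\ge0.13\,n^{-1},\label{vollow}\\
&\diam V\le5\,n^{-1/3},\label{diamhigh}\\
&V\text{ has at most }230\text{ faces, counting those on }\partial Q,\label{faces}\\
&V\text{ has at most }148\text{ faces if }\dist(y,\partial Q)\ge7n^{-1/3}.\label{facesint}
\end{align}

(ii) With an absolute constant $C$,
\begin{equation}\label{en}
\tau+10^{-7}n^{-1/3}\ \le\ n^{2/3}E(Y_n)\ \le\ \tau+Cn^{-1/3}.
\end{equation}
\end{thm}

By \eqref{vollow} and \eqref{diamhigh}, statement \eqref{facesint} covers all but $O(n^{2/3})$ cells. In higher dimensions the method gives volume bounds that do not depend on $d$.

\begin{thm}\label{alldim}
Let $d\ge2$ and $|\Omega|=1$. For $n\ge n_0(\Omega)$, every cell of $Y_n$ has volume at most $2\pi/n$. If $y\in Y_n$ and $\dist(y,\partial\Omega)\ge9r_n$, then its cell $V$ also satisfies
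\[
|V|\ge\frac1{4n},\qquad V\subseteq B(y,2\rho(V)),\qquad V\text{ has fewer than }\Big(20+\frac{32}d\Big)^{d/2}\text{ facets}.
\]
For $d=3$, the constants $1/4$ and $2\pi$ can be replaced by $0.32$ and $3.25$.
\end{thm}

The improvement comes from estimating both sides of \eqref{exchange} by balls. In \cite{CL}, a removed cell is handed to a single neighbor. We let all the neighbors share it and find $L(y)\le\omega\rho(V_y)^5$ for interior cells in 3D. On the other side, filling an interior hole of radius $r$ gains at least $\omega(r/2)^5$. The constants agree, so each interior cell has at least the volume of a ball of radius $r/2$. We then count neighbors with a quadratic weight, in the spirit of Blichfeldt \cite{Bl}.

\section{The proof of Theorem \ref{main}(i)}\label{S3}

The case $n=1$ is immediate, so let $n\ge2$. We use four lemmas, proved in Section \ref{S5}. The first two concern a minimizer $Y$ in any convex body $\Omega\subseteq\R^d$, $d\ge2$. Two distinct generators are \emph{neighbors} if their cells meet.

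\begin{lem}[Removal]\label{rem}
Let $y\in Y$ have cell $V$.
\begin{enumerate}
\item[(a)] If $s>0$ and $|V|\le2^{-d}m(y,s)$, then $L(y)\le s^2|V|/(d+1)$.
\item[(b)] If $V$ lies in the interior of $\Omega$ and has surface area $S$, then
\[
L(y)\le\frac{4d^2}{d+1}\,\frac{|V|^3}{S^2}\le\frac4{d+1}\,\omega_d\,\rho(V)^{d+2}.
\]
\end{enumerate}
\end{lem}

\begin{lem}[Insertion]\label{ins}
Let $c_d$ be the mean of $|x_1|$ over the unit sphere, so that $c_3=1/2$.
\begin{enumerate}
\item[(a)] If $p\in\Omega$ and $r=\dist(p,Y)$, then $r^2m(p,r/2)\le(d+1)\lambda$.
\item[(b)] If $y,y'$ are neighbors and $h=|y-y'|/2$, then $h^2m\big(\frac{y+y'}2,h\big)\le2^d(d+1)\lambda$.
\item[(c)] If $y,y'$ are distinct generators, then $L(y)\ge\big(\frac{dc_d}{d+1}\big)^2\omega_d\,\rho(V_{y'})^{d+2}$.
\end{enumerate}
\end{lem}

The other two lemmas deal with the walls of a cube $\Omega=[0,A]^3$ with $A\ge8$. For $x\in\Omega$ put
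\[
u(t)=(1-t/2)_+,\qquad\delta_k(x)=\min\{x_k,A-x_k\},\qquad\phi(x)=1+\frac{13}{30}\sum_{k=1}^3u(\delta_k(x)).
\]
The function $\phi$ is convex, and $1\le\phi\le2.3$.

\begin{lem}\label{ball}
If $x\in[0,A]^3$ and $s=2\sqrt{\phi(x)}$, then $s^2m(x,s)\ge32\omega$. Consequently, $r^2m(x,r)\le32\omega$ implies $r^2\le4\phi(x)$.
\end{lem}

\begin{lem}\label{weight}
For $y\in[0,A]^3$ let
\[
\Psi(x)=32-|x-y|^2+17.6\,\big(\phi(x)-1\big)+16\,\big(\phi(\tfrac{x+y}2)-1\big).
\]
Then $\int_{[0,A]^3}\Psi_+\,dx\le3128\,\omega$.
\end{lem}

\subsection{Lower bounds on the diameter and volume: proof of \eqref{diamlow} and \eqref{vollow}}

\begin{proof}
By the Brunn--Minkowski inequality, $m(\cdot,s)^{1/3}$ is concave on $Q$, so it is smallest at a vertex. Hence
\begin{equation}\label{octant}
m(x,s)\ge\omega s^3/8\qquad(x\in Q,\ s\le1).
\end{equation}
Lemma \ref{rem}(a) with $s=4\rho(V)$ now gives
\begin{equation}\label{Lcube}
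L(y)\le4\omega\rho(V)^5\qquad\text{if }\rho(V)\le1/4 .
\end{equation}
If $\rho(V)>1/4$, then $n|V|\ge2\omega/64>0.13$. We may thus assume $\rho(V)\le1/4$ and $|V|<1/n$. Some other cell has volume above $1/n$, so Lemma \ref{ins}(c) gives $L(y)\ge\frac9{64}\omega r_n^5$. With \eqref{Lcube},
\[
n|V|\ge(9/256)^{3/5}>0.13 .
\]
This is \eqref{vollow}. The isodiametric inequality $\diam V\ge2\rho(V)$ yields \eqref{diamlow}, since $2(0.13/\omega)^{1/3}>0.62$.
\end{proof}

\subsection{Upper bound on the diameter: proof of \eqref{diamhigh}}

\begin{proof}
For $n\le15$ we have $\diam Q\le5n^{-1/3}$. For $n\ge16$ we have $r_n\le1/4$, and \eqref{Lcube} for a smallest cell gives
\begin{equation}\label{lambda}
\lambda\le4\omega r_n^5 .
\end{equation}
Let $p\in Q$ and $r=\dist(p,Y)\le\sqrt3$. Lemma \ref{ins}(a) and \eqref{octant} give $\omega r^5/64\le16\omega r_n^5$, that is, $r\le4r_n$. Thus $\diam V\le8r_n<5n^{-1/3}$.
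\end{proof}

\subsection{Upper bound on the number of faces: proof of \eqref{faces}}

\begin{proof}
Dilate the configuration so that $\lambda=\omega$. The domain becomes $[0,A]^3$. Suppose first that $A\ge8$. Below, $y'$ is a generator and $V'$ its cell.

\emph{Step 1: volumes.} Let $s=2\sqrt{\phi(y')}$. If $|V'|\le m(y',s)/8$, Lemma \ref{rem}(a) gives $\omega\le L(y')\le\phi(y')|V'|$. Otherwise Lemma \ref{ball} gives $|V'|\ge4\omega/s^2$, which is the same bound. Since $y'$ is the centroid of $V'$, Jensen's inequality yields
\begin{equation}\label{mass}
\int_{V'}\phi\,dx\ge\phi(y')|V'|\ge\omega .
\end{equation}

\emph{Step 2: second moments.} Let $p\in\Omega$ and $r^2=f(p)$. Lemma \ref{ins}(a) says that $r^2|B(2p,r)\cap2\Omega|\le32\omega$. By Lemma \ref{ball} in the cube $2\Omega$,
\begin{equation}\label{hole}
f(p)\le4+4\cdot\frac{13}{30}\sum_ku(2\delta_k(p))\le9.2<3.04^2 .
\end{equation}
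Use polar coordinates about $y'$, and consider the segment from $y'$ to $p\in\partial V'$ with its polar weight. On it, $|x-y'|^2$ has mean $\frac35f(p)$, and $|x-p|$ has mean $|p-y'|/4\le0.76$. As $\delta_k$ is $1$-Lipschitz and $u$ is convex and nonincreasing, the mean of $u(\delta_k(x))$ is at least
\[
u(\delta_k(p)+0.76)=(0.62-\delta_k(p)/2)_+\ge\tfrac35u(2\delta_k(p)).
\]
Combining this with \eqref{hole} and integrating over directions gives
\begin{equation}\label{moment}
\int_{V'}|x-y'|^2dx\le\int_{V'}\big(2.4+4(\phi(x)-1)\big)\,dx .
\end{equation}

\emph{Step 3: neighbors.} If $y'$ is a neighbor of $y$, Lemmas \ref{ins}(b) and \ref{ball} give $|y-y'|^2\le16\phi(\frac{y+y'}2)$. By Jensen's inequality,
\begin{equation}\label{edge}
|V'|\,|y-y'|^2\le16\int_{V'}\phi(\tfrac{x+y}2)\,dx .
\end{equation}

\emph{Step 4: the count.} The centroid condition gives
\[
\int_{V'}|x-y|^2dx=|V'|\,|y-y'|^2+\int_{V'}|x-y'|^2dx ,
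\]
and the weight of Lemma \ref{weight} can be written as
\[
\Psi(x)=13.6\,\phi(x)+16\,\phi(\tfrac{x+y}2)+2.4+4(\phi(x)-1)-|x-y|^2 .
\]
So \eqref{mass}, \eqref{moment} and \eqref{edge} give $\int_{V'}\Psi\ge13.6\,\omega$ for each neighbor. For $V$ itself we get $\int_V\Psi\ge13.6\,\omega+16\phi(y)|V|\ge29.6\,\omega$. If $y$ has $N$ neighbors, then
\[
13.6\,N+29.6\le3128,
\]
and so $N\le227$. By \eqref{hole}, $\diam V<8$, so $V$ meets at most three walls. Hence $V$ has at most $230$ faces.

If $A<8$, dilate further until $A=8$. Then $\lambda\ge\omega$, which is all that Step 1 requires. Summing \eqref{mass} gives $n\omega\le\int_\Omega\phi=678.4$. Thus $n\le161$, and $V$ has at most $n+5\le166$ faces.
\end{proof}

\subsection{Cells away from the boundary: proof of \eqref{facesint}}

\begin{proof}
The hypothesis forces $n\ge14^3$, so \eqref{lambda} gives $(\lambda/\omega)^{1/5}<0.82\,n^{-1/3}$. After dilating so that $\lambda=\omega$, we have $\dist(y,\partial\Omega)>8$. By \eqref{hole}, $f\le4$ on $B(y,7)$. Cells are convex, so $V\subseteq B(y,2)$, and each neighbor $y'$ satisfies $|y-y'|\le4$ and $V'\subseteq B(y',2)$.

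Let $y'$ be $y$ or one of its neighbors, and put
\[
v=|V'|/\omega,\qquad\sigma=\frac1{|V'|}\int_{V'}|x-y'|^2dx .
\]
Since $\phi=1$ on $V'$, \eqref{mass} and \eqref{moment} give $v\ge1$ and $\sigma\le2.4$. We claim that also
\begin{equation}\label{round}
\sigma\le\tfrac32v^4-\tfrac12 .
\end{equation}

Let $b$ be the support function of $K=\frac12(V'-V')$, so that $2b(e)$ is the width of $V'$ in the direction $e$. Write $\langle\cdot\rangle$ for the mean over the unit sphere. Minkowski's quadratic inequality \cite{Sch} states that the surface area $S$ of $V'$ satisfies $S^2\ge12\pi|V'|\langle b\rangle$. Lemma \ref{rem}(b) gives $\omega\le9|V'|^3/S^2$, and therefore $\langle b\rangle\le v^2$.

The surface area of $K$ is $4\pi\langle b^2-\frac12|\nabla b|^2\rangle$, where $\nabla$ is the spherical gradient. It is at least $4\pi$, because $|K|\ge|V'|\ge\omega$. Since $b$ is even, it has no spherical harmonics of degree one, so $\langle|\nabla b|^2\rangle\ge6(\langle b^2\rangle-\langle b\rangle^2)$. (Evenness is used in a similar way in \cite{LO}.) It follows that
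\[
\langle b^2\rangle\le\tfrac32\langle b\rangle^2-\tfrac12\le\tfrac32v^4-\tfrac12 .
\]

Finally, a log-concave density $p$ on $[-1,1]$ has variance at most $1/3$. To see this, choose the density $p_\kappa\propto e^{\kappa t}$ on $[-1,1]$ with the same mean. Unless $p=p_\kappa$, the set $\{p>p_\kappa\}$ is an interval, with endpoints $t_1,t_2$ say. Then $\int(t-t_1)(t-t_2)(p-p_\kappa)\le0$, so the variance of $p$ is at most that of $p_\kappa$, which is $\kappa^{-2}-\sinh^{-2}\kappa\le1/3$. Applied to the marginals of the uniform distribution on $V'$, this gives $\sigma=3\langle\Var(x\cdot e)\rangle\le\langle b^2\rangle$ and proves \eqref{round}.

We deduce that $v(\frac{37}3-\sigma)\ge\frac{34}3$. For $v\ge1.15$ this follows from $\sigma\le2.4$. For $1\le v\le1.15$ it follows from \eqref{round}, since the concave function $v(\frac{77}6-\frac32v^4)$ is at least $\frac{34}3$ at both endpoints.

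Let $T=85/3$. The integral of $T-|x-y|^2$ is then at least $\frac{34}3\omega$ over each of the $N$ neighboring cells, and at least $\frac{82}3\omega$ over $V$. Its positive part has integral $\frac25\omega T^{5/2}=\frac{34}3\omega T^{3/2}$ over $\R^3$. Therefore $N\le T^{3/2}-\frac{41}{17}<149$.
\end{proof}

\section{Energy estimates: proof of Theorem \ref{main}(ii)}

Let $Z\subseteq\R^3$ be a periodic set with at most $\nu$ points per unit volume. Applying Theorem \ref{zador} in large cubes shows that
\begin{equation}\label{periodic}
\text{the mean value of }\dist^2(\cdot,Z)\text{ is at least }\tau\nu^{-2/3}.
\end{equation}

\subsection{Proof of the lower bound in \eqref{en}}

\begin{proof}
We reflect the minimizer in a wall and slide the mirror image. Fill the layer $0\le x_3\le1$ with $Y_n+(\mathbb Z^2\times\{0\})$. Fill the layer $-1\le x_3\le0$ with its mirror image, translated by $(-\eta,0)$, where $\eta\in[0,1)^2$. Repeat with period $2$ in $x_3$. If each point of space uses only the generators in its own copy of $Q$, the energy per period is $2E(Y_n)$.

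For $\xi\in[0,1)^2$ let $F(\xi)=\dist((\xi,0),Y_n)$, so that $F\le R:=5n^{-1/3}$. Put $a=F(\xi)$ and $b=F(\xi+\eta\bmod1)$, and suppose $a>b$. For $0<t<(a-b)/2<1$, the point $(\xi,t)$ is at distance at least $a-t$ from $Y_n$, and at most $b+t$ from a generator of the lower layer. Reassigning these points saves at least
\[
\int_0^{(a-b)/2}\big((a-t)^2-(b+t)^2\big)\,dt=\frac{(a^2-b^2)^2}{4(a+b)}\ge\frac{(a^2-b^2)^2}{8R}.
\]
If $b>a$, the same saving occurs below the wall. Integrating in $\xi$, averaging in $\eta$ and using \eqref{periodic}, we obtain
\[
2\tau n^{-2/3}\le2E(Y_n)-\frac{\Var(F^2)}{4R}.
\]

By \eqref{vollow} and \eqref{diamhigh}, at most $M=39n^{2/3}$ cells meet the wall. On each of them $F^2$ has the form $|\xi-\xi_0|^2+\text{const}$. So the distribution of $F^2$ has density at most $\pi M$, which forces $\Var(F^2)\ge1/(12\pi^2M^2)$. Thus
\[
E(Y_n)-\tau n^{-2/3}\ge\frac1{96\pi^2M^2R}>10^{-7}n^{-1}.\qedhere
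\]
\end{proof}

\subsection{Proof of the upper bound in \eqref{en}}

\begin{proof}
We cut a competitor out of a much larger minimizer, following the idea of uniform energy distribution in \cite{ACO}. We may assume that $n$ is large. The letter $C$ denotes absolute constants.

Let $s=\lceil10n^{1/3}\rceil$, choose $k$ with $s^3(k^{2/3}E(Y_k)-\tau)\le1$, and let $Z=k^{1/3}(Y_k+\mathbb Z^3)$. The copies of the cells of $Y_k$ tile space, and have volume at least $0.13$ and diameter at most $5$. For a half-open box $P$, let $N(P)$ be the number of points of $Z$ within distance $5$ of $P$, and define the additive quantity
\[
\Delta(P)=\int_P\dist^2(x,Z)\,dx+\tfrac23\tau\,\#(Z\cap P)-\tfrac53\tau|P| .
\]
If the sides of $P$ are at most $s$, comparing volumes gives $N(P)\le\#(Z\cap P)+Cs^2$. Repeat these $N(P)$ points periodically, with period box $P$. By \eqref{periodic} and the inequality
\begin{equation}\label{amgm}
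v^{5/3}N^{-2/3}\ge\tfrac53v-\tfrac23N\qquad(v,N>0),
\end{equation}
we find $\Delta(P)\ge-Cs^2$.

The mean of $\Delta$ over all translates of a cube of side $s$ is at most $1$. Fix a translate $P_s$ with $\Delta(P_s)\le1$, and let $P_a\subseteq P_s$ be the cube of side $a$ with the same lowest corner. Since $P_s\setminus P_a$ is a disjoint union of three boxes, $\Delta(P_a)\le Cs^2$.

We have $N(P_a)\le(a+20)^3/0.13$ and $N(P_s)\ge s^3/(125\omega)>n$. So there is an integer $a$ with $n^{1/3}/3\le a<s$ and $N(P_a)\le n<N(P_{a+1})$. In particular $\#(Z\cap P_a)\ge n-Cs^2$. Using the $N(P_a)$ points as a competitor, and then \eqref{amgm},
\[
a^5E(Y_n)\le\int_{P_a}\dist^2(x,Z)\,dx\le\tfrac53\tau a^3-\tfrac23\tau n+Cs^2\le\tau a^5n^{-2/3}+Cs^2 .
\]
Dividing by $a^5$ gives $E(Y_n)\le\tau n^{-2/3}+Cn^{-1}$.
\end{proof}

\section{Proofs of Lemmas \ref{rem}--\ref{weight}}\label{S5}

\begin{proof}[Proof of Lemma \ref{rem}]
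Take $y=0$, let $y_j$ be the other generators, and put
\[
g(x)=\min_j\big(|y_j|^2-2x\cdot y_j\big),\qquad a(t)=|\Omega\cap\{g\ge t\}| .
\]
Then $V=\Omega\cap\{g\ge0\}$ and $L(y)=\int_Vg=\int_0^\infty a(t)\,dt$. Let $h_j=|y_j|/2$, let $S_j$ be the area of the part of $\partial V$ on the bisector of $0$ and $y_j$, and let $S=\sum_jS_j>0$. Each bisector meets the interior of $\Omega$, so it meets $\partial\Omega$ in a set of zero area. With $\nu$ the outer normal of $V$, the divergence theorem gives a number $\beta\in[0,1)$ such that
\[
\sum_jS_jh_j=(1-\beta)d|V|,\qquad\int_{\partial V\cap\partial\Omega}x\cdot\nu=\beta d|V| .
\]
As $t$ increases, the $j$th bounding hyperplane of $\{g\ge t\}$ moves inward at speed $1/(4h_j)$. By the Cauchy--Schwarz inequality,
\[
\kappa:=-a'(0+)=\sum_j\frac{S_j}{4h_j}\ge\frac{S^2}{4(1-\beta)d|V|}.
\]
Since $g$ is concave, the Brunn--Minkowski inequality shows that $a^{1/d}$ is concave on its support. Hence $a(t)\le|V|\big(1-\kappa t/(d|V|)\big)_+^d$, and
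\begin{equation}\label{key}
L(y)\le\frac{d|V|^2}{(d+1)\kappa}\le\frac{4d^2}{d+1}\,\frac{(1-\beta)|V|^3}{S^2}.
\end{equation}
For an interior cell $\beta=0$, and (b) follows from the isoperimetric inequality $S\ge d|V|/\rho(V)$.

For (a), let $K=\frac12(B(0,s)\cap\Omega)$, so that $|K|\ge|V|$. Its support function satisfies $h_K\le s/2$ on unit vectors, and $h_K(\nu)\le\frac12x\cdot\nu$ almost everywhere on $\partial V\cap\partial\Omega$. Minkowski's first inequality \cite{Sch}, which is the middle step below, gives
\[
d|V|\le d|V|^{1-1/d}|K|^{1/d}\le\int_{\partial V}h_K(\nu)\le\frac s2S+\frac\beta2d|V| .
\]
Thus $s^2S^2\ge4d^2|V|^2(1-\beta/2)^2\ge4d^2|V|^2(1-\beta)$. Inserting this in \eqref{key} proves (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{ins}]
Let $p,z\in\Omega$ and $r=\dist(p,Y)$, and suppose $h^2:=r^2-|z-p|^2>0$. The function
\[
\psi(x)=(r-|x-p|)^2-|x-z|^2=h^2-2r|x-p|+2(x-p)\cdot(z-p)
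\]
is concave, with $\psi(p)=h^2$. On the ellipsoid $\mathcal E=\{x:|x-p|+|x-z|\le r\}$ we have $0\le\psi(x)\le f(x)-|x-z|^2$. The smallest semiaxis of $\mathcal E$ is $h/2$. Comparing $\psi$ with a cone over $\mathcal E\cap\Omega$ and using \eqref{exchange},
\[
\lambda\ge G(z)\ge\frac{h^2}{d+1}|\mathcal E\cap\Omega|\ge\frac{h^2}{d+1}\,m\Big(\frac{p+z}2,\frac h2\Big)\ge\frac{h^2\,m(z,h)}{2^d(d+1)} .
\]
The last step uses the homothety with center $p$ and ratio $1/2$. For (a), take $z=p$ and omit that step. For (b), take $p\in V_y\cap V_{y'}$ and $z=(y+y')/2$.

For (c), remove $y$, and let $W\supseteq V_{y'}$ be the new cell of $y'$. Averaging over directions and comparing $W$ with a ball gives a unit vector $e$ with
\[
\int_W|(x-y')\cdot e|\,dx\ge c_d\int_W|x-y'|\,dx\ge t|W|,\qquad t:=\frac{dc_d}{d+1}\rho(W).
\]
Replace $y'$ by the two points $y'\pm te$. The energy drops by at least
\[
\int_W\big(2t|(x-y')\cdot e|-t^2\big)\,dx\ge t^2|W| .
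\]
The result has at most $n$ points, so $L(y)\ge t^2|W|$. This implies (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{ball}]
Let $X$ be uniformly distributed in $B(0,s)$, and note that $s<A/2$. For $a\ge0$,
\[
\mathbb P(|X_k|>as)=q(a):=(1-a)_+^2(1+a/2),
\]
and $q$ is convex and nonincreasing. Given $|X_1|,|X_2|,|X_3|$, the signs of the coordinates are independent. So $x+X\in\Omega$ with conditional probability $2^{-j}$, where $j=\#\{k:|X_k|>\delta_k(x)\}$. By Jensen's inequality,
\[
m(x,s)\ge\omega s^3\,2^{-\sum_kq(\delta_k(x)/s)} .
\]
Write $\phi(x)=1+1.3w=\alpha^2$, where $w\in[0,1]$ is the mean of the three numbers $u(\delta_k(x))$ and $\alpha=s/2\ge1$. Convexity and monotonicity give $q(\delta/s)\le u(\delta)+(1-u(\delta))q(1/\alpha)$ for all $\delta\ge0$. Also
\[
q(1/\alpha)\le\frac32\Big(1-\frac1\alpha\Big)^2=1.95\,w\,\frac{\alpha-1}{\alpha^2(\alpha+1)}\le0.18\,w,
\]
since the last fraction is largest at $\alpha=(1+\sqrt5)/2$, where it is below $0.091$. Therefore
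\[
s^2m(x,s)\ge32\omega\,(1+1.3w)^{5/2}\,2^{-3(w+0.18w(1-w))},
\]
and it remains to show that
\[
\log(1+1.3w)-\tfrac65(\log2)\big(w+0.18w(1-w)\big)\ge0\qquad(0\le w\le1).
\]
The left side is concave, since $(1.3/2.3)^2>0.3>0.432\log2$. It vanishes at $w=0$, and is positive at $w=1$ because $2.3^5>64$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{weight}]
\emph{Step 1: reduction to one variable.} For $t,b\ge0$ put
\[
H_t(b)=23(1-b/2)_++5.2\,(4-t-b)_+ .
\]
Let $P(x)=32-|x-y|^2$ and $D_k(x)=H_{y_k}(x_k)+H_{A-y_k}(A-x_k)$. Since $A\ge8$, the two terms of $D_k$ are never both positive. On $\Omega$ we have $\Psi\le P+\frac13\sum_kD_k$, hence
\begin{equation}\label{split}
\Psi_+\le P_++\frac13\sum_k\big((P+D_k)_+-P_+\big).
\end{equation}

Let $\Pi_1,\dots,\Pi_6$ be the half-spaces beyond the six walls. We claim that
\begin{equation}\label{cut}
\int_\Omega P_+\le\int_{\R^3}P_+-\frac12\sum_{i=1}^6\int_{\Pi_i}P_+ .
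\end{equation}
Fix $x$ with $P(x)>0$, and let $\theta_k\in\{0,\frac12,1\}$ be the fraction of the two numbers $y_k\pm|x_k-y_k|$ that lie outside $[0,A]$. If $\theta_k=1$ then $|x_k-y_k|>4$, so this happens for at most one $k$. In each of the possible cases $\prod_k(1-\theta_k)\le1-\frac12\sum_k\theta_k$. As $P$ is invariant under sign changes of the coordinates of $x-y$, this proves \eqref{cut}.

Now integrate the $k$th summand in \eqref{split}, which is nonnegative, over the whole slab $0\le x_k\le A$. We use $\int_{\R^2}(a-|\xi|^2)_+d\xi=\frac\pi2a_+^2$ and $(a+H)_+^2-a_+^2\le2a_+H+H^2$. If $t_1,\dots,t_6$ are the distances from $y$ to the walls, the result is
\[
\int_\Omega\Psi_+\le\frac25\,32^{5/2}\omega+\frac\pi6\sum_{i=1}^6J(t_i),
\]
where
\[
J(t)=\int_0^\infty\Big(2\big(32-(b-t)^2\big)_+H_t(b)+H_t(b)^2\Big)db-\frac32\int_t^\infty(32-s^2)_+^2\,ds .
\]
Since $\frac25\,32^{5/2}<2318$ and $1080\pi=810\,\omega$, it suffices to prove $J\le1080$.

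\emph{Step 2: the range $t\ge4$.} For $4\le t\le\sqrt{32}$,
\[
J(t)=46\Big(\frac{94}3+\frac43t-t^2\Big)+\frac{1058}3-\frac32\int_t^{\sqrt{32}}(32-s^2)^2ds .
\]
At $t=4$ the last integral exceeds $153.9$, so $J(4)<1072.5$. We have $J''=-92-6t(32-t^2)<0$, $J'(4)=232/3$ and $J'(4.2)<0$. Moreover $J''\le-436$ on $[4,4.2]$. Hence $J\le1072.5+(232/3)^2/872<1080$ on $[4,\sqrt{32}]$. For $t\ge\sqrt{32}$ the function $J$ is nonincreasing.

\emph{Step 3: the range $t\le4$.} For $0\le w\le4$, integration gives
\[
J(4-w)-J(4)=-\tfrac{232}3w+w^2p(w)+239.2\,\chi(w),
\]
where
\[
p(w)=-154.8+48.48w-\tfrac{53}{15}w^2-0.3w^3,\qquad
\chi(w)=\begin{cases}w^2/2-w^3/12,&w\le2,\\ w-2/3,&w\ge2.\end{cases}
\]
The term with $\chi$ is the cross term in $\int H_t^2$. The polynomial $p$ increases on $[0,4]$, with $p(3)<-49$ and $p(4)<-36.6$. So
\[
J(4-w)-J(4)\le\begin{cases}
w(-77-35.2w+28.6w^2),&0\le w\le2,\\
-159+162w-49w^2,&2\le w\le3,\\
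-159+162w-36.6w^2,&3\le w\le4.
\end{cases}
\]
Each expression is nonpositive on its interval.
\end{proof}

\section{Towards equal volumes in all dimensions: proof of Theorem \ref{alldim}}

Gersho's conjecture predicts that $n|V|$ is close to $1$. Lemmas \ref{rem} and \ref{ins} confirm this for interior cells up to a factor independent of the dimension.

\begin{proof}[Proof of Theorem \ref{alldim}]
Define $\ell$ by $\lambda=\frac4{d+1}\omega_d\ell^{d+2}$. Fix a small $\varepsilon\in(0,1/10)$, depending on $d$, and let $n$ be large. The constants $c,C$ depend on $\Omega$.

\emph{Step 1: rough bounds.} Let $D=\diam\Omega$. By convexity, $m(x,s)\ge(s/D)^d$ for $x\in\Omega$ and $s\le D$. Lemma \ref{rem}(a) with $s=2D|V_y|^{1/d}$ gives $L(y)\le C|V_y|^{1+2/d}$ whenever $|V_y|\le2^{-d}$. Applied to a smallest cell, this gives $\lambda\le Cr_n^{d+2}$, and so $f\le Cr_n^2$ by Lemma \ref{ins}(a). Together with Lemma \ref{ins}(c) for a largest cell, it also shows that all cells have volume at least $c/n$. Thus only $o(n)$ generators lie within $3r_n$ of $\partial\Omega$.

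\emph{Step 2: upper bound on volumes.} Put $a=(1+\varepsilon)r_n$. At most $(1+\varepsilon)^{-d}n$ cells have $\rho>a$. So at least two generators $y$ satisfy $\rho(V_y)\le a$ and $B(y,2a)\subseteq\Omega$. For these, Lemma \ref{rem}(a) with $s=2a$ gives $L(y)\le\frac4{d+1}\omega_da^{d+2}$. Hence $\ell\le a$, and by Lemma \ref{ins}(c) every cell satisfies
\[
n|V|\le(1+\varepsilon)^d\Big(\frac{4(d+1)}{d^2c_d^2}\Big)^{d/(d+2)} .
\]
For a standard Gaussian vector $X$ we have $\sqrt{2/\pi}=c_d\,\mathbb E|X|\le c_d\sqrt d$. So the last factor is at most $(2\pi(1+1/d))^{d/(d+2)}<2\pi$. For $d=3$ it equals $(64/9)^{3/5}<3.25$. The upper bounds follow for small $\varepsilon$.

\emph{Step 3: lower bound on $\ell$.} Since $|\Omega\cap\{f\le s^2\}|\le n\omega_ds^d$, Fubini's theorem gives
\[
\int_{\R^d}G(z)\,dz=\frac{2\omega_d}{d+2}\int_\Omega f^{(d+2)/2}dx\ge\frac{d\,\omega_d\,r_n^{d+2}}{(d+1)(d+2)} .
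\]
By Step 1 the support of $G$ has volume at most $1+o(1)$, and $G\le\lambda$. Therefore
\[
n\omega_d\ell^d\ge\Big(\frac d{4(d+2)}\Big)^{d/(d+2)}-o(1).
\]
The main term exceeds $1/4$ because $(1+2/d)^d<16$. For $d=3$ it is $0.15^{3/5}>0.32$.

\emph{Step 4: interior cells.} Let $\dist(y,\partial\Omega)\ge9r_n>8\ell$. By Lemma \ref{ins}(a), $f\le4\ell^2$ on $B(y,7\ell)$. So if $y'$ is $y$ or one of its neighbors, then $|y-y'|\le4\ell$ and $V_{y'}\subseteq B(y',2\ell)$. Lemma \ref{rem}(b) gives $\rho(V_{y'})\ge\ell$. With Step 3, this proves the lower bounds on $|V|$ and the inclusion $V\subseteq B(y,2\rho(V))$.

Let $U$ be the union of these cells. In polar coordinates, the mean of $|x-y'|^2$ over $V_{y'}$ is seen to be at most $\frac d{d+2}4\ell^2$. Comparing $U$ with a ball and using the centroid condition,
\[
\frac d{d+2}\rho(U)^2\le\frac1{|U|}\int_U|x-y|^2dx\le\Big(16+\frac{4d}{d+2}\Big)\ell^2 .
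\]
So $U$ consists of at most $(\rho(U)/\ell)^d\le(20+32/d)^{d/2}$ cells, one of which is $V$.
\end{proof}

\section{Conclusion and future directions}

Any analysis of optimal cells in the cube, such as the one proposed in \cite{CL}, can now be restricted to polytopes with at most $230$ faces, and to $148$ faces for questions about the leading term of the energy. This does not prove Gersho's conjecture, and the number of combinatorial types remains too large to enumerate.

The proof of \eqref{faces} uses only that the energy cannot be lowered by relocating one generator. Our estimates compare cells and holes with balls, although balls do not tile, and they allow all neighbors to lie at the largest permitted distance at once. Moving several generators together, or using the second variation of the energy, may bring the bound closer to the conjectured value $14$.

\end{document}
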